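\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Tight running-time exponents for quantum discord\\under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

Computing quantum discord is NP-complete, and its cost is commonly described as exponential in the dimension $d$ of the Hilbert space. Assuming the exponential time hypothesis (ETH), we determine the power of $d$ in the exponent when the additive error is $d^{-c}$ for a sufficiently large constant $c$. The answer depends on which measurements are allowed. Discord can be computed in time $2^{O(d^2\log d)}$ for von Neumann measurements and in time $2^{O(d^{2/3}\log d)}$ for generalized measurements (POVMs), and ETH implies that neither $2$ nor $2/3$ can be lowered. The first lower bound holds even for separable states whose unmeasured subsystem consists of two qubits, although the POVM discord of these states can be computed in polynomial time. As a by-product, ETH also makes $2/3$ the optimal exponent for constrained Holevo capacity. Both lower bounds come from encoding a Boolean formula with $s^{2-o(1)}$ clauses into one linear equation, with $s^{o(1)}$ terms, for an unknown $s\times s$ unitary matrix.

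\end{abstract}

\section{Introduction}

Quantum discord \cite{HV01, OZ01} is the part of the mutual information of a bipartite state that is lost when one subsystem is measured in the best possible way. It can be positive for separable states, and it has many operational meanings; see \cite{BDS+18, MBC+12} for reviews. Two definitions are in use. The von Neumann discord $D_N$ optimizes over orthonormal bases, and the POVM discord $D_P$ optimizes over all generalized measurements. For two-qubit states they are numerically very close \cite{GGZ11}, and $D_N$ is often preferred in calculations because its search space is smaller.

Huang \cite{Hua14} proved that computing either quantity to inverse-polynomial error is NP-complete. This result is often summarized by saying that the running time should be exponential in the dimension $d$ of the Hilbert space \cite{BDS+18, Hua14}. NP-completeness, however, does not distinguish $2^d$ from $2^{d^{1/5}}$ or $2^{d^2}$. The usual tool for that purpose is the exponential time hypothesis (ETH), which implies that 3SAT with $L$ clauses cannot be solved in time $2^{o(L)}$ \cite{IPZ01}. Huang's reduction starts from the separability problem \cite{Gha10, Gur03} and uses the Koashi--Winter relation \cite{KW04}. Separability in dimension $m'\times n'$ can be decided to inverse-polynomial accuracy in time $(m'n')^{O(\min\{m',n'\})}$ by a net argument (see \cite{Ioa07}), and the reduction produces a state of dimension $d=m'^2n'^3$. It therefore cannot give a lower bound beyond $2^{O(d^{1/5}\log d)}$, and even a dimension-preserving reduction from separability would stop at $2^{O(\sqrt d\log d)}$. Related work includes the NP-hardness of Holevo capacity \cite{BS07}, ETH-based lower bounds for minimum output entropy at constant error \cite{HM13}, approximation algorithms for Holevo capacity \cite{SSER16}, and semidefinite lower bounds on discord \cite{Pia16}. We are not aware of earlier matching bounds on the running time for discord.

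Here we determine both exponents under ETH. Let the state have dimension $m\times n$, where the subsystem of dimension $n$ is measured, and let $d=mn$. For additive error $d^{-c}$, with $c$ a sufficiently large constant, the results are as follows; $\alpha>0$ is an arbitrary constant.
\begin{center}
\begin{tabular}{c|c|c|c}
& achievable (theorem \ref{alg}) & impossible under ETH & hard instances\\
\hline
\rule{0pt}{3ex}$D_N$ & $2^{O(d^2\log d)}$ & $2^{O(d^{2-\alpha})}$ (theorem \ref{vN}) & $m=4$, separable\\
\rule{0pt}{3ex}$D_P$ & $2^{O(d^{2/3}\log d)}$ & $2^{O(d^{2/3-\alpha})}$ (theorem \ref{POVM}) & $n=\Theta(m^2)$
\end{tabular}
\end{center}
Thus $D_P$ takes subexponential time in $d$, while under ETH $D_N$ takes superexponential time. For $m=4$ the contrast is stronger still, because $D_P$ can then be computed in polynomial time.

The algorithms are short applications of known net and convex-programming techniques \cite{SW12, Sho03}, and our main contribution is the pair of lower bounds. They share one source of hardness, a linear equation for an unknown unitary matrix (theorem \ref{unitary}). In it, an $s\times s$ matrix encodes $s^{2-o(1)}$ clauses. Kowalik and Soca{\l}a \cite{KS18} obtained a comparable compression for list edge coloring by different, combinatorial means. We use the fact that a product of $s\times s$ matrices contains $s^{2-o(1)}$ independent scalar products \cite{Beh46, RS78, Str87}, together with permutation networks \cite{Ben64, Wak68}. We end with an application to constrained Holevo capacity (corollary \ref{Holevo}) and some open problems.

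\section{Algorithms for computing quantum discord}

We first fix notation. Logarithms are natural, $S$ is the von Neumann entropy, and $\|\cdot\|,\|\cdot\|_1,\|\cdot\|_2$ are the operator, trace, and Frobenius norms. Let $\rho_{AB}$ have dimension $m\times n$ with $m,n\ge2$. A measurement $\{\Pi_i\}$ on $B$ gives outcome $i$ with probability $p_i$ and leaves $A$ in the state $\rho_A^i$. Define
\begin{equation}
H_{N,P}(\rho_{AB})=\min_{\{\Pi_i\}}\sum_ip_iS(\rho_A^i),\qquad D_{N,P}(\rho_{AB})=H_{N,P}(\rho_{AB})+S(\rho_B)-S(\rho_{AB}),
\end{equation}
where the minimum is over von Neumann measurements ($N$) or POVMs ($P$). By concavity of $S$, rank-one measurements suffice in both cases.

A state is given as a matrix whose entries have rational real and imaginary parts. Algorithms are deterministic, and running times are stated up to a factor polynomial in the input length. Entropies can be computed to error $\epsilon$ in time $\poly(d/\epsilon)$, so computing $D_{N,P}$ is equivalent to computing $H_{N,P}$.

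\begin{lemma}
(a) If two states of dimension $m\times n$ differ by $t$ in trace norm, their values of $H_N$, and of $H_P$, differ by $O(\sqrt t\log m)$. The same holds for the entropy of states of dimension $m$. This is the continuity of conditional entropy \cite{AF04}, applied to each fixed measurement.

(b) Purify a state $\tau$ with a system $B$ of dimension $n$, and apply a channel $\Phi$ to the original system to obtain $\rho_{AB}$. Then $H_P(\rho_{AB})$ is the minimum of $\sum_lp_lS(\Phi(\psi_l\psi_l^\dag))$ over all pure-state ensembles $\tau=\sum_lp_l\psi_l\psi_l^\dag$, and $H_N(\rho_{AB})$ is the minimum over those with at most $n$ members \cite{HJW93, KW04}.
\label{pre}
\end{lemma}

\begin{theorem}[Upper bounds]
For $0<\epsilon<1/2$, one can compute $D_N$ to additive error $\epsilon$ in time $(d/\epsilon)^{O(n^2)}$, and $D_P$ to additive error $\epsilon$ in time $(d/\epsilon)^{O(\min\{m^2,n\})}\le(d/\epsilon)^{O(d^{2/3})}$.
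\label{alg}
\end{theorem}

\begin{proof}
For $D_N$, search a net of $n\times n$ unitary matrices of mesh $1/\poly(d/\epsilon)$ and use lemma \ref{pre}(a). For $D_P$ we give two algorithms. The last inequality in the theorem holds because $\min\{m^2,n\}\le(m^2n^2)^{1/3}$.

The first algorithm uses a net on $B$. For $v\in\mathbb C^n$ put $\omega_v=\langle v|\rho_{AB}|v\rangle$ and
\begin{equation}
c(v)=-\tr(\omega_v\log\omega_v)+(\tr\omega_v)\log\tr\omega_v.
\end{equation}
A rank-one POVM $\{\lambda_vvv^\dag\}$ with unit vectors $v$ has $\sum_v\lambda_v=n$ and average entropy $\sum_v\lambda_vc(v)$. Take $(n/\eta)^{O(n)}$ rational vectors of norm at most $1$ that approximate every unit vector within $\eta$. Consider the linear program that minimizes $\sum_v\lambda_vc(v)$ over nonnegative weights on these vectors, subject to the real and imaginary parts of all entries of $\sum_v\lambda_vvv^\dag-I$ lying in $[-2n\eta,2n\eta]$.

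Rounding an optimal POVM shows that the optimum is at most $H_P+O(mn\sqrt\eta)$. Conversely, a feasible point satisfies $\|\sum_v\lambda_vvv^\dag-I\|\le\theta:=3n^2\eta$. The operators $\lambda_vvv^\dag/(1+\theta)$ are then completed to a POVM by one operator of norm at most $2\theta$, so the optimum is at least $H_P-2\theta\log m$. Taking $\eta=1/\poly(d/\epsilon)$ gives running time $(d/\epsilon)^{O(n)}$.

The second algorithm uses a net on $A$. Choose a set $\mathcal N$ of $(m/\epsilon)^{O(m^2)}$ states $\sigma\ge\epsilon I/(2m)$ such that, for every state $\omega$, some $\sigma\in\mathcal N$ is within $\epsilon/(2m)$ of $(1-\epsilon)\omega+\epsilon I/m$ in operator norm. This $\sigma$ satisfies $\sigma\ge(1-\epsilon)\omega$, and hence $-\tr(\omega\log\sigma)\le S(\omega)+2\epsilon$. On the other hand, $-\tr(\omega\log\sigma)\ge S(\omega)$ for all states $\sigma$. Labeling measurement outcomes by elements of $\mathcal N$, we obtain
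\begin{equation}
H_P\le\min\Big\{\sum_{\sigma\in\mathcal N}\tr\big[\rho_{AB}\big((-\log\sigma)\otimes\Pi_\sigma\big)\big]:\Pi_\sigma\ge0,~\sum_\sigma\Pi_\sigma=I\Big\}\le H_P+2\epsilon.
\end{equation}
This semidefinite program has a bounded feasible set with the interior point $\Pi_\sigma=I/|\mathcal N|$. The ellipsoid method \cite{GLS88} solves it to error $\epsilon$ in time $(d/\epsilon)^{O(m^2)}$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Hardness of linear equations in a unitary matrix}

From now on, $\varphi$ is a 3SAT formula with $L\ge2$ clauses of three literals each. The label (Y) refers to the case that $\varphi$ is satisfiable, and (N) to the case that it is not. All implicit constants are absolute.

Let $\ell$ be the least integer with $4^{\ell^2}\ge3L$, so that $\ell=O(\sqrt{\log L})$. Put
\begin{equation}
p=2^\ell,\qquad\mathbb G=\mathbb Z_{2p}^\ell,\qquad\Omega=\{0,\ldots,p-1\}^\ell\subset\mathbb G.
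\end{equation}
Then $|\Omega|^2\ge3L$ and $|\mathbb G|\le\sqrt L\,2^{O(\ell)}$. We consider complex matrices indexed by $\mathbb G\times\mathbb G$, and call the $\Omega\times\Omega$ submatrix the \emph{window}.

A \emph{short system} consists of unknown matrices $Z_t$ and equations of the two forms
\begin{equation}
\sum_jA_jZ_{t_j}B_j=C,\qquad Z_t=Z_{t'}Z_{t''}^\dag,
\end{equation}
where the given matrices have entries in $\{0,\pm1\}$ and the total number of unknowns, equations, and terms is $2^{O(\ell)}$. An unknown can be set equal to a constant such as $I$, so adjoints and ordinary products can also be expressed. A \emph{$(K,\eta)$-solution}, for $K\ge1\ge\eta$, is an assignment with all $\|Z_t\|_2\le K$ that satisfies each equation up to $\eta$ in Frobenius norm.

\begin{lemma}[Entrywise products and permutations]
Each of the following relations between windows can be imposed by a short system that is constructible in polynomial time:

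(a) $Z=X\circ Y$, the entrywise product;

(b) $Z=\pi X$, where $\pi$ is any given permutation of the positions $\Omega\times\Omega$.

\noindent The system computes its auxiliary unknowns and $Z$ successively from the inputs. Their entries are at most $\poly(L)$ in absolute value if the inputs are supported on the window and have entries $O(1)$. In any $(K,\eta)$-solution, the relation holds up to $2^{O(\ell)}K\eta$.
\label{prod}
\end{lemma}

\begin{proof}
(a) Let $\mathcal C$ move the entry at position $(u,v)$ to $(u,u+v)$, and let $\mathcal R$ move it to $(u+v,v)$. The map $\mathcal C$ is the composition, over $i=1,\ldots,\ell$, of the maps $Z\mapsto\sum_{t\in\mathbb Z_{2p}}P_{i,t}ZT_i^t$. Here $P_{i,t}$ projects onto the indices with $u_i=t$, and $T_i$ shifts the $i$th coordinate. Thus $\mathcal C$ is computed by $\ell$ equations with $O(p)$ terms each. The same holds for $\mathcal C^{-1}$ and $\mathcal R$.

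Following Behrend \cite{Beh46}, we partition $\Omega$ into spheres. For $0\le r\le\ell p^2$, let $E_r$ project onto the indices $a\in\Omega$ whose squared length as integer vectors is $r$. Put $F=\sum_{a\in\Omega}|2a\rangle\langle a|$ and
\begin{equation}
Z=\sum_r\mathcal C^{-1}\big[\mathcal C(XE_r)\cdot\mathcal C\mathcal R(YE_r)\big]FE_r.
\label{behrend}
\end{equation}
For $a',a''$ on the sphere $r$, the first factor in brackets has the entry $X(u,a')$ at $(u,u+a')$, and the second has $Y(w,a'')$ at $(w+a'',w+2a'')$. Hence, for $a$ on this sphere,
\begin{equation}
Z(u,a)=\sum_{a'+a''=2a}X(u,a')\,Y(u+a'-a'',a''),
\end{equation}
with $a',a''$ ranging over the same sphere. The coordinates of $a'+a''$ and $2a$ lie in $[0,2p-2]$, so equality in $\mathbb G$ is equality of integer vectors. Strict convexity forces $a'=a''=a$. Therefore $Z(u,a)=X(u,a)Y(u,a)$.

Introduce an unknown for each intermediate result in (\ref{behrend}). For each $r$, the computation has one matrix product and $O(\ell)$ linear steps, none of which increases the Frobenius norm. That summand therefore has error $O(\ell K\eta)$, and there are $2^{O(\ell)}$ summands.

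(b) Identify $\Omega\times\Omega$ with $\{0,1\}^{2\ell^2}$ by binary expansion. Every permutation of $\{0,1\}^b$ can be factored, in time $\poly(2^b)$, into $2b-1$ layers, each of which exchanges some of the pairs of strings that differ only in one specified bit \cite{Ben64, Wak68}. Let $X'$ be obtained from $X$ by exchanging \emph{all} such pairs. This is a left or right multiplication by a permutation matrix. The layer acts as
\begin{equation}
X\mapsto X+M\circ(X'-X),
\end{equation}
where $M$ is the indicator matrix of the positions that it moves. Now apply (a). An exact layer is an isometry on windows, so the errors of the $O(\ell^2)$ layers add.
\end{proof}

\begin{lemma}
Given $\varphi$, one can construct in polynomial time a short system such that (Y) it has an exact solution with all norms at most $\poly(L)$, and (N) every $(K,\eta)$-solution has $\eta\ge1/\poly(K,L)$.
\label{system}
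\end{lemma}

\begin{proof}
Assign distinct positions of the window to the $3L$ occurrences of literals. Let $\pi$ cyclically permute the occurrences of each variable, and let $\mu$ cyclically permute the three positions of each clause. Both fix unused positions. Let $T$ be $1$ at positive literals and $0$ elsewhere. Using lemma \ref{prod}, impose on the window
\begin{equation}
X=\pi X,\qquad(X-T)\circ\mu(X-T)\circ\mu^2(X-T)=0.
\label{sat}
\end{equation}

(Y) Put the truth value of each variable at all of its occurrences, and $0$ elsewhere.

(N) In a $(K,\eta)$-solution, (\ref{sat}) holds up to $\xi=\poly(K,L)\eta$. Suppose $\xi<1/(100L)$. Every clause then has a position at which $|X-T|\le\xi^{1/3}<1/4$; select its literal. Entries of $X$ belonging to the same variable differ by at most $3L\xi<1/4$, so no variable is selected with both signs. Setting the selected literals to true satisfies $\varphi$, a contradiction.
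\end{proof}

\begin{theorem}[Hardness of a linear equation in a unitary matrix]
Given $\varphi$, one can construct in polynomial time $s\times s$ integer matrices $A_1,B_1,\ldots,A_k,B_k,C$ of norm at most $\poly(L)$, with
\begin{equation}
\sqrt L\le s\le\sqrt L\,2^{O(\sqrt{\log L})},\qquad3\le k\le2^{O(\sqrt{\log L})},
\end{equation}
such that $\Lambda(U)=\sum_{j=1}^kA_jUB_j-C$ satisfies the following: (Y) $\Lambda(U)=0$ for some unitary $U$, and (N) $\|\Lambda(U)\|_2\ge1/\poly(L)$ for every unitary $U$.
\label{unitary}
\end{theorem}

\begin{proof}
Let $K=\poly(L)$ be an integer that is at least $2$ and at least twice the norm bound in lemma \ref{system}(Y). Divide $U$ into blocks of size $|\mathbb G|$. Reserve two block indices for each unknown $Z_t$, and define $Z_t$ as $K$ times the first of the two corresponding diagonal blocks. Reserve four block indices for each equation $Z_t=Z_{t'}Z_{t''}^\dag$. Require the first two of these block rows to vanish outside the four block columns, and to equal
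\begin{equation}
\frac1K\begin{pmatrix}Z_{t'}&Z_t&*&0\\Z_{t''}&-I&0&*\end{pmatrix}
\label{rows}
\end{equation}
inside them, where the starred blocks are unconstrained. The orthogonality of these two rows is exactly the product equation.

These requirements and the linear equations of the short system are linear equations in the blocks of $U$. If there are $b$ block indices, the requirements account for at most $b^2/2$ equations. After adding unused indices if necessary, we have $b=2^{O(\ell)}$ and at most $b^2$ equations in total. Write each equation into its own block of $\Lambda(U)$. Each term then has the form $A_jUB_j$. This gives $s=b|\mathbb G|$ and $k=2^{O(\ell)}$.

(Y) By the choice of $K$, the starred blocks can be chosen to make the rows of (\ref{rows}) orthonormal. Complete these rows to a unitary matrix, and also dilate each contraction $Z_t/K$ to a unitary matrix. Take the direct sum, with the identity on unused indices.

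(N) If $U$ is unitary and $\|\Lambda(U)\|_2\le\eta$, then the $Z_t$ have norm at most $\poly(L)$ and satisfy all equations of the short system up to $\poly(L)\eta$. Lemma \ref{system} gives $\eta\ge1/\poly(L)$.
\end{proof}

\section{Hardness of computing von Neumann discord}

The reduction of \cite{Hua14} enlarges the measured system until $D_N=D_P$. We instead exploit the restriction on the number of ensemble members in lemma \ref{pre}(b), which acts as a rank constraint. To keep the unmeasured system small, we first reduce the problem to nine unknown matrices related by fixed scalar coefficients.

Let $e_0,\ldots,e_7$ be the standard basis of $\mathbb R^8$, and put
\begin{equation}
v_j=e_j~(1\le j\le7),\qquad v_8=-\tfrac35(e_1+\cdots+e_5),\qquad v_9=-\tfrac45e_5-e_6-e_7.
\end{equation}
We write $v_i(j)$ for the $j$th coordinate of $v_i$.

\begin{lemma}
Given $\varphi$, one can construct in polynomial time rational orthogonal projections $G_1,\ldots,G_9$ and rational Hermitian matrices $M_1,\ldots,M_7$ of size $r=2(k+1)s$, with $\sum_i\rank G_i\ge8r$, such that the equations
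\begin{equation}
Y_i^2=G_i~(1\le i\le9),\qquad\sum_{i=1}^9v_i(j)Y_i=M_j~(1\le j\le7)
\label{nine}
\end{equation}
in Hermitian matrices $Y_i$ (Y) have a solution, and (N) cannot all hold up to $\eta$ in operator norm unless $\eta\ge1/\poly(L)$.
\label{invol}
\end{lemma}

\begin{proof}
Work on $\mathbb C^2\otimes\mathbb C^{k+1}\otimes\mathbb C^s$, with basis $|0\rangle,\ldots,|k\rangle$ in the middle factor. On that factor define four involutions, all fixing $|0\rangle$: $F_1=I$, the permutations $F_2=(1\,2)(3\,4)\cdots$ and $F_3=(2\,3)(4\,5)\cdots$, and $F_4=I-2|1\rangle\langle1|$. With the Pauli matrices $\sigma_x,\sigma_z$, set
\begin{equation}
S_j=\sigma_z\otimes F_j\otimes I,\qquad X_0=\sigma_x\otimes|0\rangle\langle0|\otimes I.
\end{equation}
Take the matrices of theorem \ref{unitary}, put $A_0=-I$ and $B_0=C$, and define
\begin{equation}
\hat A=\sum_{j=0}^k\langle j|\otimes A_j,\qquad\hat B=\sum_{j=0}^k|j\rangle\otimes B_j,\qquad V_U=|0\rangle\langle0|\otimes I+\sum_{j=1}^k|j\rangle\langle j|\otimes U.
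\end{equation}
Then $\Lambda(U)=\hat AV_U\hat B$. Let $Q=Q_1\oplus Q_2$, where $Q_1$ and $Q_2$ project onto the ranges of $\hat A^\dag$ and $\hat B$. Define
\begin{gather}
G_1=\cdots=G_5=I,\qquad G_6=G_7=G_9=I-Q,\qquad G_8=I-X_0^2,\\
M_j=\tfrac15(3X_0+4S_j)~(j\le4),\qquad M_5=\tfrac15(3X_0+4Q),\qquad M_6=M_7=0.
\end{gather}
Since $Q$ and $X_0$ have rank at most $2s$, we have $\sum_i\rank G_i\ge9r-8s\ge8r$. In terms of $X=X_0+Y_8$ and $R=Q+Y_9$, the linear equations in (\ref{nine}) read
\begin{equation}
5Y_j=3X+4S_j~(j\le4),\qquad5Y_5=3X+4R,\qquad Y_6=Y_7=Y_9.
\label{linear}
\end{equation}
For involutions $X$ and $R$, the matrix $(3X+4R)/5$ is an involution exactly when they anticommute.

(Y) Let $U$ be unitary with $\Lambda(U)=0$, and take $X=\left(\begin{smallmatrix}0&V_U\\V_U^\dag&0\end{smallmatrix}\right)$. This involution anticommutes with every $S_j$, and it satisfies $(X-X_0)^2=G_8$ and $QXQ=0$. The projections $Q$ and $XQX$ are therefore orthogonal, and their sum commutes with $X$. Moreover, $\tr X=0=\tr[X(Q+XQX)]$. On the complement of $Q+XQX$, the two eigenspaces of $X$ thus have equal dimension. Let $R'$ be a Hermitian involution on this complement that exchanges them. Then $R=Q-XQX+R'$ is an involution that anticommutes with $X$, and $(R-Q)^2=I-Q$. Defining the $Y_i$ by (\ref{linear}) solves (\ref{nine}).

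(N) Suppose that (\ref{nine}) holds up to $\eta\le1$, and write $\approx$ for equality up to $\poly(L)\sqrt\eta$. All $\|Y_i\|$ are at most $\sqrt2$. Since $X_0G_8X_0=0$, we have $\|Y_8X_0\|^2=\|X_0Y_8^2X_0\|\le\eta$, and similarly $\|Y_9Q\|^2\le\eta$. Hence
\begin{equation}
X^2\approx I,\qquad XX_0\approx X_0^2,\qquad R^2\approx I,\qquad RQ\approx Q.
\end{equation}
Squaring (\ref{linear}) gives $XS_j+S_jX\approx0$ and $XR+RX\approx0$. Compressing the last relation by $Q$ gives $QXQ\approx0$.

The relation with $S_1$ shows that $X\approx\left(\begin{smallmatrix}0&V\\V^\dag&0\end{smallmatrix}\right)$, where $V^\dag V\approx I$. From $XX_0\approx X_0^2$, both $V$ and $V^\dag$ act approximately as the identity on $|0\rangle\otimes\mathbb C^s$. The relations with $S_2,S_3,S_4$ show that $V$ approximately commutes with $F_2$, $F_3$, and $|1\rangle\langle1|$. For $1\le i,j\le k$, the matrix $|i\rangle\langle j|$ is a product of at most $2k$ of these three contractions, so $V$ approximately commutes with it too. Therefore $V\approx V_W$, where $W$ is the $(1,1)$ block of $V$ and $W^\dag W\approx I$. Let $U\approx W$ be a unitary polar factor of $W$. Then
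\begin{equation}
\Lambda(U)=\hat AQ_1V_UQ_2\hat B\approx\hat AQ_1VQ_2\hat B\approx0,
\end{equation}
and theorem \ref{unitary} gives $\eta\ge1/\poly(L)$.
\end{proof}

Next we construct a small channel that singles out the eighteen vectors $b_{i\pm}=e_0\pm v_i$. Let $\mathcal B$ be the set of the corresponding pure states on $\mathbb C^8$.

\begin{lemma}
There are a Hermitian matrix $\omega$, a function $\Delta\ge0$ on the states of $\mathbb C^8$, and constants $C_0,\gamma\ge1$ with the following properties.

(a) $\Delta$ vanishes on $\mathcal B$, and $\min_{\beta\in\mathcal B}(1-\tr\beta\sigma)\le(C_0\Delta(\sigma))^{1/\gamma}$ for every state $\sigma$.

(b) For every sufficiently small $\delta>0$ there is an entanglement-breaking channel $\Phi_\delta$ from $\mathbb C^8$ to $\mathbb C^4$ such that, uniformly in $\sigma$,
\begin{equation}
S(\Phi_\delta(\sigma))=\log4-2\delta^2\big(1+\|\omega\|_2^2-2\tr\omega\sigma\big)+2\delta^2\Delta(\sigma)+O(\delta^3).
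\label{expand}
\end{equation}

(c) The sixteen matrices $e_0e_0^T+v_iv_i^T$ and $e_0e_j^T+e_je_0^T$ $(1\le i\le9,~1\le j\le7)$ are linearly independent.
\label{gadget}
\end{lemma}

\begin{proof}
The nine matrices $v_iv_i^T$ are linearly independent, as one sees from the entries $(1,2)$ and $(6,7)$ and then from the diagonal. This proves (c). The real span $\mathcal W$ of the sixteen matrices contains $\mathcal B$.

We claim that $\mathcal W$ contains no other pure state. Such a state is $bb^T$ for a real vector $b=(b_0,x)$, with $xx^T=\sum_ic_iv_iv_i^T$ and $b_0^2=\sum_ic_i$. For $j\ne l$,
\begin{equation}
x_jx_l=c_8v_8(j)v_8(l)+c_9v_9(j)v_9(l).
\end{equation}
The supports of $v_8$ and $v_9$ are $\{1,\ldots,5\}$ and $\{5,6,7\}$. If $c_8\ne0$, the pairwise products of $x_1,\ldots,x_5$ are equal and nonzero, so these five numbers are equal and nonzero. Also $x_1x_6=x_1x_7=0$, so $x$ is a multiple of $v_8$. If $c_9\ne0$, the same argument applied to the three ratios $x_j/v_9(j)$ shows that $x$ is a multiple of $v_9$. If $c_8=c_9=0$, then $x$ has at most one nonzero coordinate. In all cases $x=tv_i$ for some $i$. Linear independence gives $b_0^2=t^2$, which proves the claim.

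The traceless part $\mathcal W_0$ of $\mathcal W$ has dimension $15$. Let $\mathcal P$ be the orthogonal projection of the Hermitian matrices onto $\mathcal W_0$. The matrix $\omega=\beta-\mathcal P\beta\in\mathcal W$ is the same for all $\beta\in\mathcal B$. Define
\begin{equation}
\Delta(\sigma)=1-\tr\sigma^2+\|\sigma-\mathcal P\sigma-\omega\|_2^2=1+\|\omega\|_2^2-2\tr\omega\sigma-\|\mathcal P\sigma\|_2^2.
\label{Delta}
\end{equation}
By the first expression and the claim, $\Delta\ge0$, with equality exactly on $\mathcal B$. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} states that, for continuous semialgebraic functions $f,\Delta$ on a compact semialgebraic set with $\Delta^{-1}(0)\subseteq f^{-1}(0)$, one has $|f|^\gamma\le C_0|\Delta|$ for some $C_0,\gamma$. This gives (a). The constants are absolute, since nothing here depends on $\varphi$.

The traceless Hermitian $4\times4$ matrices also form a space of dimension $15$. Fix an isometry $\iota$ from $\mathcal W_0$ onto it, with algebraic coefficients, and put
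\begin{equation}
\Phi_\delta(\sigma)=(\tr\sigma)I/4+\delta\,\iota(\mathcal P\sigma).
\end{equation}
The Choi matrix is $I/4+O(\delta)$, which is positive and separable for small $\delta$ \cite{GB02}. Hence $\Phi_\delta$ is an entanglement-breaking channel \cite{HSR03}. Taylor expansion gives $S(\Phi_\delta(\sigma))=\log4-2\delta^2\|\mathcal P\sigma\|_2^2+O(\delta^3)$, and (b) follows from (\ref{Delta}).
\end{proof}

\begin{theorem}[Lower bound for von Neumann discord]
Given $\varphi$, one can construct in polynomial time a number $b$ and a full-rank separable state $\rho_{AB}$ of dimension $4\times n$, with $n\le\sqrt L\,2^{O(\sqrt{\log L})}$, such that (Y) $D_N(\rho_{AB})\le b$ and (N) $D_N(\rho_{AB})\ge b+1/\poly(n)$.

Consequently, there is a constant $c$ such that, assuming ETH, no algorithm computes $D_N$ for such states to additive error $d^{-c}$ in time $2^{O(d^{2-\alpha})}$ for any $\alpha>0$.
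\label{vN}
\end{theorem}

\begin{proof}
Take the matrices of lemma \ref{invol}, set $n=\sum_i\rank G_i\in[8r,9r]$, and define on $\mathbb C^8\otimes\mathbb C^r$
\begin{equation}
\Gamma=\sum_{i=1}^9(e_0e_0^T+v_iv_i^T)\otimes G_i+\sum_{j=1}^7(e_0e_j^T+e_je_0^T)\otimes M_j.
\label{Gamma}
\end{equation}
Note that $\tr\Gamma=\Theta(r)$. For arbitrary matrices $W_{i\pm}$,
\begin{align}
\sum_{i,\pm}b_{i\pm}b_{i\pm}^T\otimes W_{i\pm}={}&\sum_i(e_0e_0^T+v_iv_i^T)\otimes(W_{i+}+W_{i-})\nonumber\\
&+\sum_j(e_0e_j^T+e_je_0^T)\otimes\sum_iv_i(j)(W_{i+}-W_{i-}).
\label{moments}
\end{align}
If (\ref{nine}) has a solution, then $W_{i\pm}=(G_i\pm Y_i)/2$ are projections of total rank $n$, and (\ref{moments}) equals $\Gamma$. So if $\Gamma$ is not positive semidefinite, $\varphi$ is unsatisfiable, and we output the maximally mixed state with $b=-1$.

Otherwise, purify $\tau=\Gamma/\tr\Gamma$ with a system $B$ of dimension $n$. Discard $\mathbb C^r$ and apply $\Phi_\delta$ to $\mathbb C^8$. The resulting state $\rho_{AB}$ is separable. For an ensemble $\tau=\sum_{l=1}^np_l\psi_l\psi_l^\dag$, let $\sigma_l$ be the reduced state of $\psi_l$ on $\mathbb C^8$, and put $\bar\Delta=\sum_lp_l\Delta(\sigma_l)$. The affine terms in (\ref{expand}) average to a number $h_0$ that depends only on $\tau$ and $\delta$ and is efficiently computable. Lemma \ref{pre}(b) gives
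\begin{equation}
H_N(\rho_{AB})=h_0+2\delta^2\min\bar\Delta+O(\delta^3),
\label{HN}
\end{equation}
where the minimum is over ensembles with at most $n$ members.

(Y) Diagonalizing the projections $W_{i\pm}$ above writes $\tau$ as a mixture of $n$ product states whose first factors lie in $\mathcal B$. Thus $\min\bar\Delta=0$.

(N) Take any ensemble with at most $n$ members. Choose $\beta_l\in\mathcal B$ to maximize $\tr\beta_l\sigma_l$, and let $\psi_l'=(\beta_l\otimes I)\psi_l$. Then $\|\psi_l-\psi_l'\|^2=1-\tr\beta_l\sigma_l$. The operator $\Gamma'=(\tr\Gamma)\sum_lp_l\psi_l'\psi_l'^\dag$ has the form (\ref{moments}) with
\begin{equation}
W_{i\pm}\ge0,\qquad\sum_{i,\pm}\rank W_{i\pm}\le n.
\label{budget}
\end{equation}
By lemma \ref{gadget}(a) and Jensen's inequality, $\|\Gamma-\Gamma'\|_1\le2(\tr\Gamma)(C_0\bar\Delta)^{1/(2\gamma)}$. Compare coefficients in (\ref{Gamma}) and (\ref{moments}), using lemma \ref{gadget}(c). With $Y_i=W_{i+}-W_{i-}$ and some $\eta=O(r\bar\Delta^{1/(2\gamma)})$, we obtain
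\begin{equation}
\|W_{i+}+W_{i-}-G_i\|\le\eta,\qquad\Big\|\sum_iv_i(j)Y_i-M_j\Big\|\le\eta.
\end{equation}

Suppose $\eta<1/2$, and let $g_i=\rank G_i$. The matrix $W_{i+}+W_{i-}$ has $g_i$ eigenvalues within $\eta$ of $1$, so $\rank W_{i+}+\rank W_{i-}\ge g_i$. Since $\sum_ig_i=n$, (\ref{budget}) forces equality for every $i$. We may therefore write
\begin{equation}
W_{i+}+W_{i-}=TT^\dag,\qquad Y_i=TJT^\dag,
\end{equation}
where $T$ has exactly $g_i$ columns and $J$ is diagonal with entries $\pm1$. All $g_i$ eigenvalues of $T^\dag T$ are then within $\eta$ of $1$, and
\begin{equation}
Y_i^2=TJ(T^\dag T)JT^\dag=TT^\dag+O(\eta)=G_i+O(\eta).
\end{equation}
Thus (\ref{nine}) holds up to $O(\eta)$. By lemma \ref{invol}, $\eta\ge1/\poly(L)$, which is also true if $\eta\ge1/2$. Hence $\min\bar\Delta\ge L^{-c_1}$ for an absolute constant $c_1$.

Choose $\delta$ to be a sufficiently small constant times $L^{-c_1}$. By (\ref{HN}), the two cases are separated by at least $\delta^2L^{-c_1}=1/\poly(n)$. Finally, mix $\rho_{AB}$ with a sufficiently small inverse-polynomial amount of the maximally mixed state, and round to rational entries. By continuity, most of the gap survives. The maximally mixed state is surrounded by a separable ball of inverse-polynomial radius \cite{GB02}, so fine enough rounding leaves the state separable and of full rank.

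Since $d=4n\le L^{1/2+o(1)}$, an algorithm with running time $2^{O(d^{2-\alpha})}$ would solve 3SAT in time $2^{o(L)}$.
\end{proof}

\begin{remark}
The hard states have $16n^2$ entries, and $O(\log n)$ bits per entry suffice. Under ETH, the running time for $D_N$ is therefore exponential in nearly the full length of the input.
\end{remark}

\section{Hardness of computing POVM discord}

For POVMs there is no rank constraint, so the entropy itself must enforce unitarity. We use the direct sum of two channels. The first forces the input to encode a Hermitian matrix of fixed norm. The second has a much smaller weight and forces the eigenvalues of that matrix to have equal absolute values.

\begin{lemma}
Given $\varphi$, one can construct in polynomial time a channel $\Phi$ with input dimension $n=4s^2+1$ and output dimension $m=8s+1$, an operator $O\ge0$ of norm at most $\poly(L)$, and a number $f$, such that
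\begin{equation}
F(\psi)=S(\Phi(\psi\psi^\dag))+\langle\psi|O|\psi\rangle
\end{equation}
satisfies (Y) $\min_\psi F\le f$ and (N) $\min_\psi F\ge f+1/\poly(L)$. The minima are over unit vectors.
\label{channel}
\end{lemma}

\begin{proof}
Let $a=2s$. Write an input vector as $\psi=(z,X)$, where $z\in\mathbb C$, $X$ is an $a\times a$ complex matrix, and $|z|^2+\|X\|_2^2=1$. Put
\begin{equation}
Y=\bar zX+zX^\dag,\qquad\theta=1-\|Y\|_2^2\in[0,1].
\end{equation}
Call $\psi$ \emph{balanced} if $z=1/\sqrt2$ and $X$ is Hermitian, so that $\psi=(1,Y)/\sqrt2$ and $\theta=0$.

Every pure state is within $2\sqrt\theta$ of a balanced one in trace norm. This is trivial if $Y=0$. Otherwise choose the global phase so that $z>0$, and let $x=\|X+X^\dag\|_2/2$, so that $\|Y\|_2=2zx$. The overlap of $\psi$ with $(1,Y/\|Y\|_2)/\sqrt2$ has real part $(z+x)/\sqrt2\ge\sqrt{2zx}$. Its squared modulus is thus at least $\|Y\|_2\ge1-\theta$, as required.

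The first channel is
\begin{equation}
\Phi_1(\psi\psi^\dag)=\frac{I+\delta\,\sigma_z\otimes Y}{2a},\qquad0<\delta\le\frac1{2a}.
\end{equation}
The map $\psi\psi^\dag\mapsto Y$ is linear, and its Choi matrix has Frobenius norm $\sqrt2a$. Hence $\Phi_1$ is completely positive. The output eigenvalues are $(1\pm\delta y_j)/(2a)$, where $y_j$ are the eigenvalues of $Y$, so
\begin{equation}
S(\Phi_1(\psi\psi^\dag))=\log(2a)-\frac{\delta^2(1-\theta)}{2a}+O(\delta^4).
\label{first}
\end{equation}

The second channel has output dimension $2a+1$ and is given by
\begin{equation}
\Phi_2(\psi\psi^\dag)=\frac{TT^\dag}a\oplus\Big(1-\frac1{50a}\Big)\|X\|_2^2,\qquad T=\begin{pmatrix}zI&X/10\\X/10&0\end{pmatrix}.
\end{equation}
It is trace preserving, and it is completely positive because $T$ is linear in $\psi$. For balanced $\psi$, let $t_j=y_j^2/100$, so that $\sum_jt_j=1/100$. Define $u_j\ge0$ by $u_j(1+u_j)=t_j$. The eigenvalues of $TT^\dag/a$ are $(1+u_j)^2/(2a)$ and $u_j^2/(2a)$, and their sum does not depend on $Y$. Up to a constant, the output entropy is therefore $(2a)^{-1}\sum_jg(t_j)$, where
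\begin{equation}
g(t)=-(1+u)^2\log\big[(1+u)^2\big]-u^2\log u^2,\qquad t=u(1+u).
\end{equation}
Differentiating twice gives
\begin{equation}
g''(t)=\frac{4\,[\log(1+1/u)-2(1+2u)]}{(1+2u)^3}\ge2\qquad(0<t\le1/100).
\end{equation}
Let $s_0$ be the output entropy when $Y^2=I/a$. By strong convexity, every balanced $\psi$ satisfies
\begin{equation}
S(\Phi_2(\psi\psi^\dag))\ge s_0+\frac{\|Y^2-I/a\|_2^2}{20000\,a}.
\label{second}
\end{equation}

Now divide $X$ into four $s\times s$ blocks. With the matrices of theorem \ref{unitary}, define
\begin{gather}
\langle\psi|O_0|\psi\rangle=\|X_{11}\|_2^2+\Big\|\sqrt a\sum_jA_jX_{12}B_j-zC\Big\|_2^2,\\
E(\psi)=S(\Phi_2(\psi\psi^\dag))-s_0+\langle\psi|O_0|\psi\rangle.
\end{gather}
Always $E\ge-\log(2a+1)$. For balanced $\psi$, (\ref{second}) gives
\begin{equation}
E(\psi)\ge\frac{\|Y^2-I/a\|_2^2}{20000\,a}+\frac12\|Y_{11}\|_2^2+\frac12\|\Lambda(\sqrt a\,Y_{12})\|_2^2.
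\label{three}
\end{equation}

(Y) If $\Lambda(U)=0$, the balanced vector with $Y=a^{-1/2}\left(\begin{smallmatrix}0&U\\U^\dag&0\end{smallmatrix}\right)$ has $E=0$.

(N) Suppose a balanced vector has $E\le\eta\le1$. Since $(Y^2)_{11}=Y_{11}^2+Y_{12}Y_{12}^\dag$, the first two terms of (\ref{three}) show that $\sqrt a\,Y_{12}$ is within $\poly(L)\sqrt\eta$ of a unitary $U$. The third gives $\|\Lambda(U)\|_2\le\poly(L)\sqrt\eta$. By theorem \ref{unitary}, all balanced vectors therefore have $E\ge2\zeta$ for some $\zeta=1/\poly(L)$. By lemma \ref{pre}(a), all unit vectors have $E\ge2\zeta-\poly(L)\theta^{1/4}$. Hence $E\ge\zeta$ whenever $\theta\le\theta_0$, for some $\theta_0=1/\poly(L)$.

Finally, take $\Phi=(1-\delta^3)\Phi_1\oplus\delta^3\Phi_2$ and $O=\delta^3O_0$. By (\ref{first}),
\begin{equation}
F(\psi)=f_0+(1-\delta^3)\frac{\delta^2\theta}{2a}+\delta^3E(\psi)+O(\delta^4),
\end{equation}
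where $f_0$ is an efficiently computable constant. Choose $\delta=1/\poly(L)$ so small that the last term is at most $\delta^3\zeta/4$ in absolute value and
\begin{equation}
\frac{\delta^2\theta_0}{4a}\ge\delta^3\big(\zeta+\log(2a+1)\big).
\end{equation}
In case (Y), $\min F\le f_0+\delta^3\zeta/4$. In case (N), $F\ge f_0+3\delta^3\zeta/4$ both for $\theta\le\theta_0$ and for $\theta>\theta_0$. Irrational numbers can be rounded well within this gap.
\end{proof}

To pass from minimization to evaluation, we use the tool that also underlies the inverse-polynomial hardness of separability.

\begin{lemma}[Optimization from membership {\cite[Proposition 2.8]{Liu07}}; see {\cite[Theorem 5]{Gha10}}]
Let $\mathcal K\subset\mathbb R^q$ be compact and convex. Suppose that it lies in the ball of radius $R$ about the origin and contains a given ball of radius $R'$. A linear function with a unit coefficient vector can be minimized over $\mathcal K$ to additive error $\epsilon$ in time $\poly(q,R,1/R',1/\epsilon)$ using a weak membership oracle with tolerance $\beta=1/\poly(q,R,1/R',1/\epsilon)$. Such an oracle must accept points whose $\beta$-neighborhood lies in $\mathcal K$, and reject points farther than $\beta$ from $\mathcal K$.
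\label{member}
\end{lemma}

\begin{theorem}[Lower bound for POVM discord]
The satisfiability of $\varphi$ can be decided in polynomial time with an oracle that computes $D_P$ to additive error $1/\poly(L)$ on states of dimension $m\times n$, where $n=\Theta(m^2)$ and $L\le n\le L\,2^{O(\sqrt{\log L})}$.

Consequently, there is a constant $c$ such that, assuming ETH, no algorithm computes $D_P$ to additive error $d^{-c}$ in time $2^{O(d^{2/3-\alpha})}$ for any $\alpha>0$.
\label{POVM}
\end{theorem}

\begin{proof}
Take $\Phi$ and $O$ from lemma \ref{channel}. For an input state $\tau$, let $h(\tau)$ be the minimum average output entropy over its pure-state ensembles. The function $h$ is convex. By lemma \ref{pre}, it is continuous, and it can be computed to inverse-polynomial error with one call to the oracle on a state of dimension $m\times n$. Averaging over an ensemble shows that
\begin{equation}
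\min_\psi F(\psi)=\min_{(\tau,t)\in\mathcal K}\big(t+\tr O\tau\big),\qquad\mathcal K=\{(\tau,t):\tau\text{ is a state},~h(\tau)\le t\le m+2\}.
\end{equation}
Use $t$ and $n^2-1$ independent real and imaginary parts of entries of $\tau$ as coordinates. Then $\mathcal K$ is compact and convex, has radius $\poly(L)$, and contains a ball of radius $1/\poly(L)$ about $(I/n,m+1)$.

To answer a membership query, first check that $\tau\ge0$ and $t\le m+2$. Then compute an estimate $\tilde h$ of $h(\tau)$ with error at most $\beta/2$, and accept if $t\ge\tilde h$. A point whose $\beta$-neighborhood lies in $\mathcal K$ has $t\ge h(\tau)+\beta$ and is accepted. Every accepted point is within $\beta/2$ of $\mathcal K$. Lemma \ref{member} therefore computes $\min F$ accurately enough to distinguish (Y) from (N).

Since $d=mn\le L^{3/2+o(1)}$, an algorithm with running time $2^{O(d^{2/3-\alpha})}$ would solve 3SAT in time $2^{o(L)}$.
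\end{proof}

\section{Applications}

The classical correlation \cite{HV01} is $J_{N,P}=S(\rho_A)-H_{N,P}$, so the running-time bounds for $D_N$ and $D_P$ hold for $J_N$ and $J_P$, respectively. For states of dimension $4\times n$, theorem \ref{alg} computes $D_P$ in polynomial time. The lower bound of theorem \ref{vN} thus also applies to $D_N-D_P$, the information lost by restricting to von Neumann measurements.

The constrained Holevo capacity of a channel $\Phi$ at the input $\tau$ is $\chi_\Phi(\tau)=S(\Phi(\tau))-h(\tau)$, with $h$ as above. Computing it is NP-complete \cite{Hua14}, and we can now give its exponent.

\begin{corollary}[Constrained Holevo capacity]
Let $\Phi$ have input dimension $n$ and output dimension $m$, and let $d=mn$. Then $\chi_\Phi(\tau)$ can be computed to additive error $\epsilon$ in time $(d/\epsilon)^{O(\min\{m^2,n\})}$. There is a constant $c$ such that, assuming ETH, it cannot be computed to additive error $d^{-c}$ in time $2^{O(d^{2/3-\alpha})}$ for any $\alpha>0$.
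\label{Holevo}
\end{corollary}

\begin{proof}
The algorithm follows from lemma \ref{pre}(b) and theorem \ref{alg}. The proof of theorem \ref{POVM} uses its oracle only to evaluate $h$, so an oracle for $\chi_\Phi$ serves equally well.
\end{proof}

\section{Conclusion and outlook}

Under ETH, and for sufficiently small inverse-polynomial error, the optimal power of $d$ in the exponent of the running time is $2$ for von Neumann discord and $2/3$ for POVM discord. The algorithms are unconditional, so no strengthening of the NP-hardness result of \cite{Hua14} can yield larger powers at inverse-polynomial accuracy.

Several questions remain. We have not estimated the constant $c$, and our lower bounds say nothing about constant error. How do the exponents change as the allowed error grows? Does theorem \ref{vN} hold when the unmeasured system is a single qubit? Can the factor $2^{O(\sqrt{\log L})}$, which comes from the Behrend construction, be made polylogarithmic? Finally, theorem \ref{alg} and the Koashi--Winter relation compute the entanglement of formation of an $m\times n$ state in time $(d/\epsilon)^{O(\min\{m,n\}^2)}\le(d/\epsilon)^{O(d)}$. Our channels have environments too large to give a matching lower bound, and the optimal exponent for entanglement of formation is left open.

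\end{document}
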